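# Independent or Collaborative Service with Many Servers: When Control Beats the Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the queueing system of Lu, Lewis and Pender, a flexible server commits each job either to independent service or to collaboration with a dedicated server. We add Poisson arrivals, allow non-exponential service times, and let the number $N$ of flexible servers grow. We assume that the faster mode costs more per job, that the load forces a mixture of the modes, and that the dedicated servers have spare capacity at this mixture. Service times have finite third moments and densities that are positive on a half-line. Idling is permitted.

Let $\Delta_N$ be the optimal long-run average cost minus its fluid lower bound. For light-tailed service times, we prove that $\Delta_N$ has order $\sqrt N$ if the two Laplace transforms agree at a point of the open right half-plane, or if the two distributions agree near zero. Otherwise $\Delta_N=o(\sqrt N)$. We find the exact order for every phase-type pair. For gamma service times with a common squared coefficient of variation $c^2$, the order is $N^{1/(2+c^2)}$. For phase-type pairs whose transforms agree at just one nonzero point of the closed right half-plane, counted with multiplicity, we compute $\lim\Delta_N/\sqrt N$ and construct policies that approach it.

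## 1 Introduction

A nurse practitioner may treat a patient alone or call in a physician. A processor may run a task itself or hand the main computation to an accelerator. Once made, the choice stands until the job ends, so a decision taken in response to congestion relieves it only later.

Lu, Lewis and Pender [1] modeled this choice. For exponential service times and a fixed backlog, they proved that threshold policies are optimal and gave simple approximations of the thresholds. In their applications, however, jobs keep arriving and service times need not be exponential. This raises three questions.

- How close can dynamic control come to the cost of a system without randomness?
- Which features of the service-time distributions decide the answer?
- What should a good policy monitor?

We study these questions in large systems whose load forces both modes to be used. Without control, a system with $N$ servers fluctuates on the scale $\sqrt N$. A controller can change the total service rate by an amount of order $N$, so one might expect it to remove almost all of this fluctuation.

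Whether it can depends on the difference $F_1-F_2$ of the two service-time distribution functions. This is the change in the probability that a job is still in service, $t$ time units after its start, when its mode is switched from 1 to 2. If this response is delayed, or if its Laplace transform vanishes in the open right half-plane, every policy incurs an excess cost of order at least $\sqrt N$. Otherwise, under a regularity condition that holds for all light-tailed distributions, the excess can be made $o(\sqrt N)$.

Our results are asymptotic in $N$ and require Conditions 3.1 and 3.2 below. They do not identify the optimal policy for a fixed $N$.

### 1.1 Operational implications

In the regime that we study, the results have the following consequences.

- **A short set-up can change the order of the cost.** With exponential service times the excess cost has order $N^{1/3}$. If collaboration is faster on average but begins with an exponential set-up, however short its fixed mean, the order is $N^{1/2}$.
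- **Variability can help.** For gamma service times with a common shape, greater variability gives a smaller exponent. Early completions let decisions take effect sooner.
- **Sometimes the queue length is enough.** A randomized rule that observes only the queue length achieves order $\sqrt N$. It is therefore order-optimal whenever the square-root law cannot be beaten.

### 1.2 Organization of paper

Section 2 reviews earlier work. Section 3 gives the model, the main theorems and the results that support them. Section 4 constructs the policies, Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Literature Review

The model and its costs come from [1]. Service-rate control with one server is classical [2, 3], and Chan, Yom-Tov and Escobar [4] study speedup with many servers through a fluid model.

The scale $\sqrt N$ is that of Halfin and Whitt [5]. Asymptotically optimal scheduling on this scale is studied in [6, 7] for exponential service times. Closest in spirit to our upper bounds is the null controllability of Atar, Mandelbaum and Shaikhet [8], where routing in certain exponential networks keeps queues empty in the limit. Zhong, Ward and Puha [9] treat control with general service times on the fluid scale. We know of no published result that determines the order of the optimal excess cost for mode selection with non-exponential service times.

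Several ingredients are borrowed. Our system equation is a two-mode version of Reed's equation for the $G/GI/N$ queue [10, Proposition 2.1], which builds on Krichagina and Puhalskii [11]. The principle that right-half-plane zeros limit regulation even when control is free belongs to linear control theory; see Kwakernaak and Sivan [12]. Sums of saturated signals are used for bounded-input stabilization in [13]. The constant in Theorem 3.6 comes from a smooth-fit calculation of the kind used in singular control [14]. Our task is to make these ideas work over an infinite horizon in a queue, where the dynamics are nonlinear, the control is bounded, and the noise depends on the policy.

## 3 Problem Description and Main Results

There are $C_1=N$ flexible (Type-I) servers and $C_2$ dedicated (Type-II) servers. Jobs arrive to an initially empty system in a Poisson process $A$ of rate $\lambda N$. A Type-I server that takes a job chooses independent service (mode 1) or collaborative service (mode 2). Mode 2 also needs a Type-II server. If none is free, the job and its Type-I server wait at Station 2. Service is never interrupted.

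A mode-$a$ service time $V^a$ has distribution function $F_a$, tail $\bar F_a$ and mean $m_a$. Service times are independent of each other and of the arrivals, and are unknown until they end.

A policy may use the whole history of arrivals, decisions and completions, and may randomize. Unlike in [1], it may also leave a Type-I server free while jobs wait. Our lower bounds cover all such policies. The policies we construct use this freedom only when every waiting job is marked for collaboration and no Type-II server is free. In particular, they never use it if $C_2\ge C_1$.

Let $Z_a$ be the number of jobs in mode-$a$ service, $Z=Z_1+Z_2$ and $I=N-Z$. Let $Q$ be the number of waiting jobs, of which $B\le I$ wait at Station 2. Write
$$\langle \xi\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\xi(t)\,dt .$$
With holding costs $h_0,h_1,h_2>0$ as in [1], the cost of a policy is
$$J=\big\langle h_0(Q-B)+h_1Z_1+h_2(Z_2+B)\big\rangle .$$

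The following two conditions are assumed throughout.

**Condition 3.1.** Each $F_a$ has a finite third moment and a density $f_a$. For some $\tau>0$, both densities are positive almost everywhere on $(\tau,\infty)$.

**Condition 3.2.**

1. The faster mode costs more per job: $m_1\ne m_2$ and $\kappa:=(h_1m_1-h_2m_2)/(m_2-m_1)>0$.
2. The load forces a mixture: $\lambda(p_1m_1+p_2m_2)=1$ for some $p_1,p_2>0$ with $p_1+p_2=1$. Put $x_a=\lambda p_am_a$.
3. The Type-II servers have spare capacity: $C_2\ge(x_2+\rho)N$ for some fixed $\rho>0$.

Part 1 covers the two parameter regions in which the optimal decision in [1] switches as the queue grows even when a Type-II server is free.

The fluid cost is $N(h_1x_1+h_2x_2)$, and the optimal excess cost is
$$\Delta_N=\inf J-N(h_1x_1+h_2x_2).$$
With a hat denoting the Laplace transform, define
$$g=\frac{F_1-F_2}{m_2-m_1},\qquad \hat g(s)=\frac{\hat f_1(s)-\hat f_2(s)}{(m_2-m_1)s},\qquad \hat g(0)=1 .$$

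**Definition 3.3.** The pair $(F_1,F_2)$ is **minimum phase** if $\hat g$ has no zero with $\operatorname{Re}s>0$, and $g$ does not vanish identically on any interval $[0,t_0]$ with $t_0>0$.

All parameters other than $N$ and $C_2$ are fixed, and $N$ is large. Positive constants $c,C$ do not depend on $N$ or on the policy.

### 3.1 Main results

**Theorem 3.4.** Under Conditions 3.1 and 3.2, $\Delta_N=O(\sqrt N)$, and the following hold.

1. If the pair is not minimum phase, then $\Delta_N=\Theta(\sqrt N)$.
2. If the pair is minimum phase, and $\hat g$ extends analytically across each of its zeros on the imaginary axis, then $\Delta_N=o(\sqrt N)$.

In particular, if both service times have a finite exponential moment, then $\Delta_N=o(\sqrt N)$ if and only if the pair is minimum phase.

*Proof.* The general upper bound is Proposition 3.9(1) with $k=0$. Statement 1 follows from Proposition 3.8(1). Statement 2 follows from Proposition 3.9(1) and Lemma 3.10(1). Exponential moments make $\hat g$ analytic across the whole imaginary axis. ∎

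**Theorem 3.5.** Assume Conditions 3.1 and 3.2.

1. Suppose both distributions are phase-type and the pair is minimum phase. Let $q\ge2$ be the largest multiplicity of a zero of the rational function $\hat g$ on the imaginary axis or at infinity. Then
$$\Delta_N=\Theta\big(N^{(q-1)/(2q-1)}\big).$$
2. Suppose both distributions are gamma with the same shape $\alpha>0$. Then
$$\Delta_N=\Theta\big(N^{\alpha/(2\alpha+1)}\big).$$

*Proof.* In the gamma case put $q=\alpha+1$. The lower bounds follow from Proposition 3.8(2). The upper bounds follow from Proposition 3.9(2) and Lemma 3.10(2). ∎

Together, these theorems give the order of $\Delta_N$ for every phase-type pair. When there is a single obstructing zero, we also obtain the constant.

**Theorem 3.6.** Assume Condition 3.2 and phase-type service times. Suppose $\hat g$ has exactly one zero $z$ with $\operatorname{Re}z\ge0$, counted with multiplicity, so that $z$ is real and positive. Put
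$$\beta=\hat f_1(z)=\hat f_2(z),\qquad H=\frac{h_0}{1-\beta},\qquad \psi_a(x)=\mathbb E\big[1-e^{-z(V^a-x)}\,\big|\,V^a>x\big],$$
$$\sigma^2=\lambda(1-\beta)^2+\lambda\sum_a p_a\,\mathbb E\,\psi_a(V^a)^2,\qquad \Lambda(x)=2\int_0^xe^{t^2}dt-\frac{e^{x^2}}x .$$
Let $\theta$ be the unique positive root of $\Lambda(\theta/H)+\Lambda(\theta/\kappa)=0$. Then
$$\lim_{N\to\infty}\frac{\Delta_N}{\sqrt N}=c^*:=\frac{\theta\sigma}{\sqrt z}.$$

The root exists and is unique because $\Lambda'(x)=e^{x^2}/x^2$ and $\Lambda$ ranges over $\mathbb R$. The theorem is proved in Section 4.4.

### 3.2 Supporting results

Functions of time are taken to vanish on $(-\infty,0)$, unless stated otherwise. A *filter* is a finite signed measure $k$ on $[0,\infty)$, with total variation $\|k\|$. Integrable functions are regarded as filters, and $\delta$ is the unit mass at zero. Put
$$\mathcal E(k)=\int_{\mathbb R}\frac{|\hat k(i\omega)|^2}{1+\omega^2}\,d\omega .$$

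**Lemma 3.7.** If $J<\infty$, then $\mathbb EQ(T)=o(T)$ and
$$J-N(h_1x_1+h_2x_2)=\langle h_0(Q-B)+h_2B+\kappa I\rangle .$$

The controller must therefore keep both the queue and the unused capacity small.

**Proposition 3.8.**

1. If the pair is not minimum phase, then $\Delta_N\ge c\sqrt N$.
2. Let $q>1$. Suppose that, as $\varepsilon\downarrow0$, either $\hat g(1/\varepsilon)=O(\varepsilon^q)$, or $\hat g(i\omega_0+\varepsilon)=O(\varepsilon^q)$ for some real $\omega_0$. Then $\Delta_N\ge cN^{(q-1)/(2q-1)}$.

**Proposition 3.9.**

1. $\limsup_N\Delta_N/\sqrt N\le C\inf_k\mathcal E(\delta-g*k)^{1/2}$, where $k$ ranges over filters.
2. Let $q>1$. Suppose there are filters $k_\varepsilon$, $0<\varepsilon\le1$, with
$$\|k_\varepsilon\|\le C\varepsilon^{-q},\qquad \|g*k_\varepsilon\|\le C,\qquad \mathcal E(\delta-g*k_\varepsilon)\le C\varepsilon. \tag{3.1}$$
Then $\Delta_N\le CN^{(q-1)/(2q-1)}$.

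**Lemma 3.10.**

1. Under the assumptions of Theorem 3.4(2), $\inf_k\mathcal E(\delta-g*k)=0$.
2. Filters satisfying (3.1) exist in both cases of Theorem 3.5, with $q=\alpha+1$ in the gamma case.

Proposition 3.9 is proved in Section 4.3. The other three results are proved in Appendix A.2.

## 4 Policy Design

Write $[x]_b$ for the projection of $x$ onto $[-b,b]$. We often use
$$|x-[x]_b|=(|x|-b)^+\le \frac{x^2}{4b}. \tag{4.1}$$

### 4.1 Motivation and definition of the marking policies

Our policies have two parts. Weak feedback on the queue keeps the system stable. A second signal $v$ cancels the noise observed so far.

Fix a small $\eta\in(0,1)$. A *marking policy* is given by adapted, right-continuous processes $y$ and $v$ with left limits, satisfying $y\le\eta N$ and $|v|\le\eta N/2$. The process $y$ is a target for the number of jobs present minus $N$. It is zero except in Section 4.4. Set
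$$D=Q-y^+,\qquad u(t)=v(t)-\eta\,[D(t-\tau)]_N,$$
$$\pi_2=p_2+\frac{u}{\lambda N(m_2-m_1)},\qquad \pi_1=1-\pi_2 .$$

A job arriving at time $t$ is marked for mode $a$ with probability $\pi_a(t-)$. Whenever some waiting job can begin its marked service at once, the oldest such job does so. Hence $B=0$.

Let $Q_a$ count the waiting jobs marked $a$, and put $X_a=Q_a+Z_a$ and $X=X_1+X_2$. Then
$$Q>0\quad\Longrightarrow\quad Z=N\ \text{ or }\ (Q_1=0\text{ and }Z_2=C_2). \tag{4.2}$$

Let $g_\tau=g(\cdot-\tau)$. We choose $\eta$ so small that $\pi_a\in[0,1]$ and
$$\lambda m_a|\pi_a-p_a|\le\frac\rho4,\qquad \eta(2+\|g\|)\le\frac\rho2,\qquad \|f_a-\eta g_\tau\|\le1-\frac\eta2. \tag{4.3}$$
For the last requirement, note that $\|f_a-\eta g_\tau\|=1-\eta+2\eta\int(g_\tau-f_a/\eta)^+$. The integral tends to zero with $\eta$, by Condition 3.1 and dominated convergence.

The controller can compute the *noise* $Y=Y_1+Y_2$, defined by
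$$X_a=\lambda N\,\bar F_a*\pi_a+f_a*Q_a+Y_a. \tag{4.4}$$
Summing over $a$ gives
$$X-N=Y+g*u+\sum_af_a*Q_a-N\iota,\qquad \iota(t)=\lambda\sum_ap_a\int_t^\infty\bar F_a\to0. \tag{4.5}$$
In each policy below, $v$ is a causal Lipschitz functional of $Y$ and of observed processes. Between events it therefore solves a Volterra equation with the bounded kernel $g$, and Picard iteration gives a unique solution.

### 4.2 Preliminary results used to prove bounds

Number the jobs in the order in which they start service. Job $j$ has start time $S_j$, mode $a_j$ and service time $V_j$. Put $e_j(x)=\mathbf 1\{V_j>x\}-\bar F_{a_j}(x)$ for $x\ge0$. Let $\tilde A_a$ be the count of arrivals marked $a$ minus its compensator $\lambda N\int\pi_a$.

**Lemma 4.1.** Under a marking policy,
$$Y_a=\bar F_a*d\tilde A_a+\sum_{j:\,a_j=a}e_j(\cdot-S_j), \tag{4.6}$$
and $\langle(k*Y_a)^2\rangle\le CN\,\mathcal E(k)$ for every filter $k$.

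*Proof.* Suppose job $j$ has mode $a$ and arrived at $t'\le t$. The indicator that it is present at $t$ equals
$$\bar F_a\big((t-S_j)^+\big)+e_j(t-S_j)=\bar F_a(t-t')+\int_{t'}^{S_j\wedge t}f_a(t-s)\,ds+e_j(t-S_j).$$
Summing over jobs gives (4.6).

The Fourier transform of $\mathbf 1_{[0,V)}$ has squared modulus at most $\min(V^2,4/\omega^2)\le(V^2+4)/(1+\omega^2)$. By Plancherel's theorem, $\mathbb E\|k*\mathbf 1_{[0,V^a)}\|_2^2\le C\mathcal E(k)$. The same bound holds for $\|k*\bar F_a\|_2^2$, by Jensen's inequality. Now apply the martingale isometry to the first term of (4.6) and Lemma A.1 to the second. ∎

The next lemma handles queues so long that the feedback saturates. Its proof is in Appendix A.3.

**Lemma 4.2.** There is a constant $K_0\ge1$ such that $\langle(Q-K_0N)^+\rangle\le C$ under every marking policy.

Let $w_a=Q_a/Q$, with $w_a=1/2$ when $Q=0$, and define
$$\Theta_y=Y+\sum_af_a*(w_ay^+)-y .$$

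**Proposition 4.3.** Under a marking policy,
$$\langle|Q-y^+|\rangle+\langle|I-y^-|\rangle\le C\big(1+\langle|\Theta_y+g*v|\rangle\big).$$

*Proof.* Put $\zeta=\Theta_y+g*v-N\iota$ and
$$\mathcal K=\sum_a|f_a-\eta g_\tau|*\big(w_a\min(|D|,N)\big)+\sum_af_a*\big(w_a(|D|-N)^+\big).$$
Since $Q_a=w_ay^++w_aD$, equation (4.5) gives
$$|X-N-y|\le|\zeta|+\mathcal K. \tag{4.7}$$
We claim that
$$|D|\le|\zeta|+(Y_2-\eta N)^++\mathcal K. \tag{4.8}$$
We always have $Q\ge(X-N)^+$, so (4.7) bounds $-D$. It also bounds $D$ when $Q=(X-N)^+$. In the remaining case, (4.2) gives $Q=X_2-C_2$. Moreover, $f_2*Q_2\le\eta N+\mathcal K+\eta\|g\|N$. Hence (4.3) and (4.4) give $D\le X_2-C_2\le\mathcal K+Y_2-\eta N$. This proves (4.8).

By the last inequality in (4.3),
$$\int_0^T\mathcal K\le\int_0^T|D|-\frac\eta2\int_0^T\min(|D|,N). \tag{4.9}$$
Integrate (4.8) and cancel $\int_0^T|D|$. Lemma 4.1 and (4.1) give $\langle(Y_2-\eta N)^+\rangle\le C$, so
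$$\langle\min(|D|,N)\rangle\le C(1+\langle|\zeta|\rangle).$$
Since $|D|\le K_0\min(|D|,N)+(Q-K_0N)^+$, Lemma 4.2 gives the same bound for $\langle|D|\rangle$. Finally, $I-y^-=D-(X-N-y)$, which is controlled by (4.7) and (4.9). The term $N\iota$ has time average zero. ∎

### 4.3 Cancelling the noise

*Proof of Proposition 3.9.* Take $y=0$. Lemma 3.7 and Proposition 4.3 give
$$\Delta_N\le C\big(1+\langle|Y+g*v|\rangle\big).$$

*Statement 1.* If $k=0$, take $v=0$. Otherwise take $v=-k*[Y]_b$ with $b=\eta N/(2\|k\|)$. Then
$$Y+g*v=(\delta-g*k)*Y+g*k*(Y-[Y]_b).$$
By Lemma 4.1, the first term has average absolute value at most $C\sqrt{N\mathcal E(\delta-g*k)}$. By (4.1), that of the second is bounded in $N$ for each fixed $k$.

*Statement 2.* Now the filter must grow with $N$, so we divide the available control among time scales. Let $\varepsilon_\ell=2^{-\ell}$, and choose $L$ with $\varepsilon_L$ within a factor two of $N^{-1/(2q-1)}$. Write $k_\ell=k_{\varepsilon_\ell}$ for $\ell\ge1$, and $k_0=0$. Put
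$$\varphi_\ell=g*k_\ell,\qquad r_\ell=Y-\varphi_\ell*Y .$$
Lemma 4.1 gives $\langle r_\ell^2\rangle\le CN\varepsilon_\ell$. Since $(\varphi_\ell-\varphi_{\ell-1})*Y=\varphi_\ell*r_{\ell-1}-\varphi_{\ell-1}*r_\ell$, we have
$$Y=r_L+\sum_{\ell=1}^L(\varphi_\ell*r_{\ell-1}-\varphi_{\ell-1}*r_\ell).$$
Let $b_\ell=c_0N\varepsilon_\ell^q/(L-\ell+1)^2$ and $\tilde r_\ell=[r_\ell]_{b_\ell}$. Take
$$v=-\sum_{\ell=1}^L(k_\ell*\tilde r_{\ell-1}-k_{\ell-1}*\tilde r_\ell).$$
By (3.1), $|v|\le Cc_0N$, which is at most $\eta N/2$ for a small constant $c_0$. Using $\|\varphi_\ell\|\le C$ and (4.1),
$$\langle|Y+g*v|\rangle\le\langle|r_L|\rangle+C\sum_{\ell=0}^L\frac{\langle r_\ell^2\rangle}{b_\ell}\le C\sqrt{N\varepsilon_L}+C\sum_{\ell=0}^L(L-\ell+1)^2\varepsilon_\ell^{1-q}.$$
Because $q>1$, the last sum is $O(\varepsilon_L^{1-q})$. Both terms are therefore $O(N^{(q-1)/(2q-1)})$. ∎

### 4.4 One zero in the right half-plane

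Assume the setting of Theorem 3.6. Under any policy, define the *discounted workload*
$$\Psi(t)=(1-\beta)Q(t)+\sum_{j\text{ in service}}\psi_{a_j}(t-S_j).$$
Since $\psi_1(0)=\psi_2(0)=1-\beta$, this quantity does not jump when a job starts, whichever mode is chosen.

Let $\nu_a=f_a/\bar F_a$ be the hazard rate, which is bounded for a phase-type law. Differentiating
$$\psi_a(x)\bar F_a(x)=z\int_x^\infty e^{-z(r-x)}\bar F_a(r)\,dr \tag{4.10}$$
gives $\psi_a'-\nu_a\psi_a=z(\psi_a-1)$. Thus $\Xi=\Psi-N+\lambda N(1-\beta)/z$ satisfies
$$d\Xi=z(\Xi+P)\,dt+dM, \tag{4.11}$$
with $P=I-(1-\beta)Q$. Here $M$ is the compensated sum of the jumps of $\Psi$, which are $1-\beta$ at an arrival and $-\psi_{a_j}(V_j)$ at a completion. Its predictable variation has density
$$\Sigma(t)=\lambda N(1-\beta)^2+\sum_{j\text{ in service}}(\nu_{a_j}\psi_{a_j}^2)(t-S_j)\le CN .$$
Equation (4.11) is unstable, and only idleness or waiting can steer it.

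**Lemma 4.4.** For any sequence of policies with $\langle Q\rangle+\langle I\rangle=o(N)$, we have $\langle|\Sigma-N\sigma^2|\rangle=o(N)$.

The proof is in Appendix A.3.

*Proof of Theorem 3.6.*

**Step 1: a test function.** Let $b_+=c^*/H$ and $b_-=c^*/\kappa$. On $[-b_-,b_+]$, solve
$$\frac{\sigma^2}{2z}\Phi''+x\Phi'=c^*,\qquad \Phi'(-b_-)=-\kappa .$$
With the integrating factor $e^{zx^2/\sigma^2}$, the equation defining $\theta$ says exactly that $\Phi'(b_+)=H$. Hence $\Phi''$ vanishes at both ends.

The function $\Phi'e^{zx^2/\sigma^2}$ is increasing, so $\Phi'$ changes sign once. Differentiating the equation shows that $(\Phi''e^{zx^2/\sigma^2})'$ has the sign of $-\Phi'$. Therefore $\Phi''\ge0$.

Extend $\Phi$ linearly outside the interval. Then $-\kappa\le\Phi'\le H$, the function $\Phi''$ is bounded and Lipschitz, and
$$\frac{\sigma^2}{2z}\Phi''+x\Phi'=c^*+\ell(x),\qquad \ell(x)=H(x-b_+)^++\kappa(x+b_-)^- .$$

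Consider any adapted $(\Xi,P)$ satisfying (4.11) with $\mathbb E|\Xi(T)|=o(T)$, under policies covered by Lemma 4.4. Apply Itô's formula to $\Phi(x)$, where $x=\Xi/\sqrt N$. The jumps of $x$ are at most $N^{-1/2}$, so the third-order terms have average $O(N^{-1/2})$. Dividing by $T$ and using Lemma 4.4 gives
$$\big\langle-P\,\Phi'(x)/\sqrt N-\ell(x)\big\rangle=c^*+o(1). \tag{4.12}$$

**Step 2: the lower bound.** It suffices to consider policies with excess cost $O(\sqrt N)$. By Lemma 3.7, (4.12) applies to them. Write $P=[I-(1-\beta)B]-(1-\beta)(Q-B)$. The bracket lies in $[0,I]$, so
$$-P\Phi'\le\kappa I+h_0(Q-B).$$
Since $\ell\ge0$, Lemma 3.7 and (4.12) give $\liminf\Delta_N/\sqrt N\ge c^*$.

**Step 3: a target.** Fix $K\ge2$. Define $\Xi^*$, with $\Xi^*(0)=0$, by
$$d\Xi^*=z(\Xi^*+\beta y^+-y)\,dt+dM,\qquad y=K\Big(\frac{(\Xi^*-b_+\sqrt N)^+}{1-\beta}-(\Xi^*+b_-\sqrt N)^-\Big).$$
The controller observes $M$, so it can compute $y$. The drift of $(\Xi^*)^2$ is at most $-z(\Xi^*)^2+C_KN$. Hence, uniformly in $t$,
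$$\mathbb E\,\Xi^*(t)^2+\mathbb E\,y(t)^2\le C_KN,\qquad \mathbb E|y(t)-y(t-r)|\le C_K\sqrt N(r+\sqrt r). \tag{4.13}$$

Let $G(t)=e^{zt}$ for $t\ge0$, and put $\Upsilon=G*\Theta_y$. We claim that $\langle\Upsilon^2\rangle\le C_KN$ under every marking policy.

By (4.10), $(1-\beta)G-zG*\bar F_a=\psi_a\bar F_a$. Next let $M_j$ be the part of $M$ due to the completion of job $j$, as a function of its age. The process $\xi_j=\psi_{a_j}\mathbf 1_{[0,V_j)}$ satisfies $d\xi_j=z(\xi_j-\mathbf 1_{[0,V_j)})\,dx+dM_j$. Subtracting the mean equation and solving gives $G*dM_j-zG*e_j=\psi_{a_j}e_j$. By (4.6),
$$\Pi:=G*dM-zG*Y=\sum_a(\psi_a\bar F_a)*d\tilde A_a+\sum_j(\psi_{a_j}e_j)(\cdot-S_j).$$
The martingale isometry and Lemma A.1 give $\langle\Pi^2\rangle\le CN$.

Also, $G*f_a=\beta G-\tilde f_a$, where $\tilde f_a(t)=\int_t^\infty e^{-z(r-t)}f_a(r)\,dr$ is integrable. Since $\Xi^*=zG*(\beta y^+-y)+G*dM$, we obtain
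$$z\Upsilon=\Xi^*-\Pi-z\sum_a\tilde f_a*(w_ay^+).$$
The claim now follows from (4.13).

**Step 4: tracking the target.** Fix a large integer $n$ and $\varepsilon\in(0,1)$. Let
$$\hat\varphi(s)=(1+\varepsilon s)^{-n},\qquad \hat k(s)=\frac{(s-z)\hat\varphi(s)}{\hat g(s)} .$$
The rational function $\hat k$ is proper and has all its poles in $\operatorname{Re}s<0$. Thus $k$ is a filter, and $g*k*\Upsilon=\varphi*\Theta_y$.

Use the marking policy with target $\min(y,\eta N)$ and with $v=-k*[\Upsilon]_b$, where $b=\eta N/(2\|k\|)$. By (4.1), (4.13) and Step 3, the two truncations contribute at most $C_{K,\varepsilon}$ to the averages in Proposition 4.3. Furthermore,
$$\langle|\Theta_y-\varphi*\Theta_y|\rangle\le C_K\sqrt{N\varepsilon}.$$
For the three terms of $\Theta_y$, this follows respectively from Lemma 4.1 with $\mathcal E(\delta-\varphi)\le C\varepsilon$, from $\|f_a-\varphi*f_a\|\le C\varepsilon$, and from (4.13). Proposition 4.3 therefore gives
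$$\langle|Q-y^+|\rangle+\langle|I-y^-|\rangle\le C_K\sqrt{N\varepsilon}+C_{K,\varepsilon}.$$

In particular, Lemma 4.4 applies. For $P=\beta y^+-y$ and $x=\Xi^*/\sqrt N$, we have
$$-P\Phi'(x)=h_0y^++\kappa y^-=K\sqrt N\,\ell(x).$$
So (4.12) gives $(1-1/K)\langle h_0y^++\kappa y^-\rangle=(c^*+o(1))\sqrt N$. By Lemma 3.7,
$$\limsup_N\frac{\Delta_N}{\sqrt N}\le\frac{c^*}{1-1/K}+C_K\sqrt\varepsilon .$$
Let $\varepsilon\to0$ and then $K\to\infty$. ∎

## 5 Examples

Condition 3.2 is assumed in each row.

| Service times | $\Delta_N$ |
|---|---|
| Both exponential | $\Theta(N^{1/3})$ |
| Both gamma, with squared coefficient of variation $c^2$ | $\Theta(N^{1/(2+c^2)})$ |
| Both lognormal, differing by a scale factor | $o(\sqrt N)$, but $N^{1/2-o(1)}$ |
| Both bounded away from zero, under Condition 3.1 | $\Theta(\sqrt N)$ |
| Exponential, with a collaborative set-up, $m_2>m_1$ | $\Theta(N^{1/3})$ |
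| Exponential, with a collaborative set-up, $m_2<m_1$ | $(c^*+o(1))\sqrt N$ |

The first two rows follow from Theorem 3.5(2) with $c^2=1/\alpha$. The fourth follows from Theorem 3.4(1).

**Lognormal work.** Thorin [18] showed that the lognormal transform has the form $\exp(-\int\log(1+s/t)\,U(dt))$, for a positive measure $U$ on $(0,\infty)$. Its modulus is therefore strictly decreasing along each ray in $\operatorname{Re}s\ge0$. So $\hat g$ has no zero there, and Theorem 3.4(2) applies. On the other hand, $g$ vanishes at zero faster than any power, so Proposition 3.8(2) applies for every $q$.

**Set-up times.** Let $V^1$ be exponential with rate $\mu_1$. Let $V^2$ be an exponential set-up with rate $\mu_0$ followed by an exponential service with rate $\mu_2$. The only finite zero of $\hat g$ is
$$z=\mu_0\mu_2(m_1-m_2),$$
and there is a double zero at infinity. Theorem 3.5(1) applies if $z<0$, and Theorem 3.6 applies if $z>0$.

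## 6 Conclusion

In the regime studied here, the mean service times determine the fluid cost, but the difference of the two distributions determines how well randomness can be controlled. For light-tailed service times, the square-root law can be beaten exactly when that difference is minimum phase.

Two questions remain open. The first is the limit of $\Delta_N/\sqrt N$ when there are several zeros or a delay. The second is whether the upper bounds hold without any idling when $C_2<C_1$.

## A Appendix

### A.1 Preliminaries for supporting results

Consider any policy. Let $\mathcal H_j$ be generated by the entire arrival process, all randomization, and $V_1,\dots,V_j$. Then $(S_j,a_j)$ is $\mathcal H_{j-1}$-measurable, and $V_j$ has conditional law $F_{a_j}$ given $\mathcal H_{j-1}$. The number of starts by time $t$ is $S(t)=A(t)-Q(t)$.

**Lemma A.1.** Let $\xi_j=\xi(a_j,V_j;\cdot)$ be functions on $[0,\infty)$ with $\mathbb E\|\xi(a,V^a;\cdot)\|_2^2\le K$ for both $a$. Let $\bar\xi_a=\mathbb E\,\xi(a,V^a;\cdot)$. Then
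$$\mathbb E\int_0^T\Big(\sum_j(\xi_j-\bar\xi_{a_j})(t-S_j)\Big)^2dt\le\lambda NKT .$$

*Proof.* The functions $\mathbf 1\{S_j\le T\}(\xi_j-\bar\xi_{a_j})(\cdot-S_j)$ are martingale differences in $L^2(\mathbb R)$, and hence are orthogonal. Their expected squared norms sum to at most $K\,\mathbb ES(T)\le\lambda NKT$. ∎

Since $Z\le N$, every interval $\mathcal J$ of length one satisfies
$$\sum_{S_j\in\mathcal J}\min(V_j,1)\le2N. \tag{A.1}$$
With $b_0=\min_a\mathbb E\min(V^a,1)>0$, the expected number of starts in $\mathcal J$ is thus at most $2N/b_0$.

### A.2 Proofs of supporting results

*Proof of Lemma 3.7.* By the definition of $\kappa$, the number $\gamma=m_a(h_a+\kappa)$ is the same for both modes. Hence
$$\sum_ah_aZ_a=\gamma\sum_a\frac{Z_a}{m_a}-\kappa N+\kappa I,\qquad \sum_ah_ax_a=\gamma\lambda-\kappa .$$
It remains to show that $\mathbb E\int_0^T\sum_aZ_a/m_a=\lambda NT+o(T)$.

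Let $R(T)$ be the remaining work of the jobs in service. The integral differs from $\sum_{S_j\le T}V_j/m_{a_j}$ by at most $CR(T)$. That sum has mean $\lambda NT-\mathbb EQ(T)$. For fixed $N$, the bound $R(T)^2\le N\sum_{S_j\le T}V_j^2$ gives $\mathbb ER(T)=O(\sqrt T)$. Also $\mathbb EQ(t)\ge\mathbb EQ(T)-\lambda N(T-t)$, so
$$(\mathbb EQ(T))^2\le2\lambda N\int_0^T\mathbb EQ(t)\,dt=O(T).\qquad∎$$

*Proof of Proposition 3.8.* Let $\phi$ be a real, bounded, exponentially decaying function on $[0,\infty)$. For $x\ge0$, put
$$\chi_a(x)=\int_0^\infty\phi(x+r)\bar F_a(r)\,dr .$$
Suppose that $\lambda N\|\chi_1\|_2^2\ge\|\chi_1\|_\infty^2>0$. We first show that every policy of finite cost satisfies
$$\|\phi\|_1\big(\langle I\rangle+4\langle Q\rangle\big)\ge\tfrac14\sqrt{\lambda N}\,\|\chi_1\|_2-\lambda N\|\chi_2-\chi_1\|_1. \tag{A.2}$$

Fix $t$ and let $\Gamma_t=\int_0^\infty\phi(r)(Z(t+r)-N)\,dr$. Let $\mathcal G_t$ contain the history up to $t$ and the service times of all jobs started by $t$. A job with $S_j>t$ contributes $\int_0^{V_j}\phi(S_j-t+r)\,dr$ to $\Gamma_t$. Given $\mathcal H_{j-1}$, this has mean $\chi_{a_j}(S_j-t)$. Thus
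$$\Gamma_t=\Gamma_t^0+\Gamma_t^1+\sum_{S_j>t}\chi_1(S_j-t)+\Gamma_t^2 ,$$
where $\Gamma^0_t$ is $\mathcal G_t$-measurable, $\mathbb E[\Gamma_t^1\mid\mathcal G_t,A]=0$, and $|\Gamma_t^2|\le\sum_{S_j>t}|\chi_2-\chi_1|(S_j-t)$. All these series converge absolutely in mean.

We have $\chi_1'(x)=-\phi(x)+\int_0^\infty\phi(x+r)f_1(r)\,dr$, so $\|\chi_1'\|_1\le2\|\phi\|_1$. Since $S=A-Q$, integration by parts gives
$$\sum_{S_j>t}\chi_1(S_j-t)=\int_t^\infty\chi_1(s-t)\,dA(s)+\Gamma_t^3,\qquad \Gamma_t^3=\int_0^\infty\chi_1'(r)\big(Q(t+r)-Q(t)\big)dr .$$

Let $\xi$ be the centered Poisson integral. It is independent of $\mathcal G_t$ and has variance $d^2=\lambda N\|\chi_1\|_2^2$. Its fourth moment is $3d^4+\lambda N\int\chi_1^4\le4d^4$, so Hölder's inequality gives $\mathbb E|\xi|\ge d/2$. For every real $x$,
$$\mathbb E|\xi+x|\ge\max\big(|x|,\ \mathbb E|\xi|-|x|\big)\ge d/4 .$$
Conditioning on $(\mathcal G_t,A)$ and using Jensen's inequality now gives
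$$\mathbb E|\Gamma_t|+\mathbb E|\Gamma_t^2|+\mathbb E|\Gamma_t^3|\ge d/4 .$$
The three time averages are at most $\|\phi\|_1\langle I\rangle$, $\lambda N\|\chi_2-\chi_1\|_1$ and $4\|\phi\|_1\langle Q\rangle$, respectively. This proves (A.2). By Lemma 3.7, $\langle I\rangle+4\langle Q\rangle$ is at most a constant times the excess cost.

For $\phi(r)=\operatorname{Re}e^{-sr}$ with $\operatorname{Re}s>0$, we have
$$\chi_1(x)=\operatorname{Re}\Big(e^{-sx}\,\frac{1-\hat f_1(s)}s\Big),\qquad (\chi_2-\chi_1)(x)=(m_2-m_1)\operatorname{Re}\big(e^{-sx}\hat g(s)\big).$$

*Statement 1.* If $\hat g(s)=0$, use this $\phi$. Then $\chi_2=\chi_1$, and $\chi_1\not\equiv0$ because $|\hat f_1(s)|<1$. If $g=0$ on $[0,t_0]$, use $\phi=\mathbf 1_{[0,t_0]}$, which again gives $\chi_2=\chi_1\not\equiv0$. In both cases (A.2) yields $\Delta_N\ge c\sqrt N$.

*Statement 2.* Take $s=1/\varepsilon$ or $s=i\omega_0+\varepsilon$. In the second case $\omega_0\ne0$, so $|\hat f_1(i\omega_0)|<1$. For small $\varepsilon$ we have these bounds.

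| $s$ | $\lVert\phi\rVert_1$ | $\lVert\chi_1\rVert_2$ | $\lVert\chi_1\rVert_\infty$ | $\lVert\chi_2-\chi_1\rVert_1$ |
|---|---|---|---|---|
| $1/\varepsilon$ | $\varepsilon$ | $\ge c\varepsilon^{3/2}$ | $\le\varepsilon$ | $\le C\varepsilon^{q+1}$ |
| $i\omega_0+\varepsilon$ | $\le1/\varepsilon$ | $\ge c\varepsilon^{-1/2}$ | $\le C$ | $\le C\varepsilon^{q-1}$ |

When $N\varepsilon$ is large, either row gives $\Delta_N\ge c\sqrt{N\varepsilon}-CN\varepsilon^q$. Take $\varepsilon$ to be a small constant times $N^{-1/(2q-1)}$. ∎

*Proof of Lemma 3.10.*

*Statement 1.* We use three classical facts about the Hardy space $H^2$ of the right half-plane; see [15] and [16, Chapter II].

- A nonzero function is the product of an outer function, a Blaschke product, a factor $e^{-t_0s}$ with $t_0\ge0$, and a singular inner function given by a measure on the imaginary axis.
- A singular inner function has nontangential limit zero almost everywhere with respect to its measure.
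- (Beurling–Lax.) The right translates of a function span a dense subspace of $L^2(0,\infty)$ if and only if its Laplace transform is outer.

Let $e(t)=e^{-t}$. The transform $\hat g(s)/(1+s)$ of $g*e$ lies in $H^2$, and is bounded and continuous on the closed half-plane. It has no Blaschke factor, since it has no zeros in the open half-plane. If $t_0>0$, then $g*e$, and hence $g$, would vanish on $[0,t_0]$. So $t_0=0$.

By the second fact, the singular measure is carried by the zeros of $\hat g$ on the axis. These are isolated by analyticity, so the measure is atomic. An atom at $i\omega_0$ would force $|\hat g(i\omega_0+\varepsilon)|\le Ce^{-c/\varepsilon}$, which is impossible at a zero of finite order. Hence the transform is outer.

It follows that real finite combinations $k$ of point masses make $\|e-k*g*e\|_2$ arbitrarily small. By Plancherel's theorem, $\mathcal E(\delta-g*k)=2\pi\|e-k*g*e\|_2^2$.

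*Statement 2, phase-type case.* Let $i\omega_n$ be the distinct zeros of $\hat g$ on the axis. They occur in conjugate pairs. Put
$$\hat\varphi_\varepsilon(s)=\frac1{(1+\varepsilon s)^q}\prod_n\Big(\frac{s-i\omega_n}{s-i\omega_n+\varepsilon}\Big)^q,\qquad \hat k_\varepsilon=\frac{\hat\varphi_\varepsilon}{\hat g}.$$
Each first-order factor is the transform of a complex measure of total variation at most two, so $\|\varphi_\varepsilon\|\le C$. Each also has modulus at most one on the axis, so
$$|1-\hat\varphi_\varepsilon(i\omega)|\le\frac{q\varepsilon|\omega|}{|1+i\varepsilon\omega|}+\sum_n\frac{q\varepsilon}{|\varepsilon+i(\omega-\omega_n)|}.$$
Integration gives $\mathcal E(\delta-\varphi_\varepsilon)\le C\varepsilon$.

Expand $1/\hat g$ in partial fractions. It is a combination of transforms of integrable functions and of terms $s^j$ and $(s-i\omega_n)^{-j}$ with $0\le j\le q$. Multiplying the latter by $j$ matching factors of $\hat\varphi_\varepsilon$ gives
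$$\varepsilon^{-j}\Big(1-\frac1{1+\varepsilon s}\Big)^j\qquad\text{and}\qquad(s-i\omega_n+\varepsilon)^{-j}.$$
These are transforms of measures with total variation at most $(2/\varepsilon)^j$. Hence $\|k_\varepsilon\|\le C\varepsilon^{-q}$.

*Statement 2, gamma case.* Here $\hat f_a(s)=(1+m_as/\alpha)^{-\alpha}$. For $s\ne0$ with $\operatorname{Re}s\ge0$, the two transforms have different moduli, so $\hat g(s)\neq0$. The function
$$\Omega(s)=(1+s)^q\hat g(s)=\frac{1+s}{(m_2-m_1)s}\Big[\Big(\frac{1+s}{1+m_1s/\alpha}\Big)^\alpha-\Big(\frac{1+s}{1+m_2s/\alpha}\Big)^\alpha\Big]$$
is therefore analytic and nonzero outside a compact subset of $\operatorname{Re}s<0$, including at infinity. Cauchy's formula writes $1/\Omega$ as a constant plus an integral of functions $1/(s-s')$, with $s'$ on a contour in $\operatorname{Re}s'<0$. Thus $1/\Omega$ is the transform of a filter. Put
$$\hat k_\varepsilon(s)=\frac{(1+\varepsilon s)^{-q}}{\hat g(s)}=\frac{\varepsilon^{-q}}{\Omega(s)}\Big(1-\frac{1-\varepsilon}{1+\varepsilon s}\Big)^q .$$
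Since $\sum_j|\binom qj|<\infty$, the binomial series gives $\|k_\varepsilon\|\le C\varepsilon^{-q}$. The function $g*k_\varepsilon$ is a gamma density. Finally, $|1-(1+i\varepsilon\omega)^{-q}|\le\min(2,q\varepsilon|\omega|)$ gives the last bound in (3.1). ∎

### A.3 Preliminaries for policy design

*Proof of Lemma 4.2.* Sample each job's service time when it is marked, and hide it from the controller. Let $W$ be the remaining work of all jobs present, and $R$ that of the jobs in service.

**Step 1: work in service.** The function $r(x)=\max_a\mathbb E(V^a-x)^+$ is nonincreasing and integrable. For $x\ge0$, put
$$\xi_j(x)=(V_j-x)^+-r(x)\min(V_j,1)/b_0 .$$
By (A.1),
$$R(t)\le\sum_j\xi_j(t-S_j)+\frac{2N}{b_0}\sum_{n\ge0}r(n).$$
The conditional mean of $\xi_j$ is nonpositive, and $\mathbb E\|\xi_j\|_2^2\le C$ by the third-moment assumption. Lemma A.1 and (4.1) give $\mathbb E\int_0^T(R-CN)^+\le CT$.

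Given the observed history, $W-R$ is a sum of $Q$ independent variables with bounded means and variances. Another use of (4.1) gives a constant $K_1$ with
$$\mathbb E\int_0^T(W-K_1N)^+\mathbf 1\{Q<2N\}\,dt\le CT. \tag{A.3}$$

**Step 2: recent arrivals.** Fix a large $T_0\ge\tau$, and let $t\ge T_0$. Count the jobs marked 1 that arrive in $(t-T_0,t]$ and whose arrival time plus service time exceeds $t$. All are present at $t$. Let $\mathcal C_t$ be the event that this count is below $(x_1-\rho)N$.

By (4.3), the compensator of the count is at least $(x_1-\rho/2)N$ if $T_0$ is large. It is at most $\lambda m_1N$. By Chebyshev's inequality, $\mathcal C_t$ has conditional probability at most $C/N$, given everything up to $t-T_0$, including hidden service times.

Similarly, the work $W'_t$ arriving in $(t-T_0,t]$ satisfies $\mathbb E(W'_t-K_2N)^+\le C$ for some constant $K_2$.

**Step 3: drift.** Let $U=(W-(K_1+K_2)N)^+$ and
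$$\mathcal B_t=\{Q(t-\tau)<2N\}\cup\{Q(t)=0\}\cup\mathcal C_t .$$
We have $W(t)\le W(t-\tau)+W'_t$ and $U(t)\le U(t-T_0)+K_2N+(W'_t-K_2N)^+$. Together with (A.3) and Step 2, these give
$$\mathbb E\int_{T_0}^TU\mathbf 1_{\mathcal B_t}\,dt\le\frac CN\,\mathbb E\int_0^TU\,dt+CT. \tag{A.4}$$

The drift of $W$ is $N+u-Z$, which is always at most $CN$. Outside $\mathcal B_t$ we have $u\le-\eta N/2$. We also have $Z=N$ there, since the second alternative in (4.2) gives $Z=X_1+C_2\ge N$. So the drift outside $\mathcal B_t$ is at most $-\eta N/2$.

An arrival with service time $V$ increases $U^2/2$ by at most $UV+V^2/2$. Therefore, for a constant $C_N$ independent of $T$,
$$\frac{\eta N}2\,\mathbb E\int_0^TU\,dt\le CN\,\mathbb E\int_{T_0}^TU\mathbf 1_{\mathcal B_t}\,dt+CNT+C_N .$$
With (A.4), this gives $\langle U\rangle\le C$ for large $N$. Given the observed history, $W$ has mean at least $\min(m_1,m_2)\,Q$. Jensen's inequality completes the proof. ∎

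*Proof of Lemma 4.4.* Let $S^a$ count the mode-$a$ starts. Let $\mathcal I_a$ be the set of $\phi\in L^1(\mathbb R)$, now allowed to be nonzero at negative times, for which
$$\Big\langle\Big|\phi*dS^a-\lambda Np_a\int\phi\Big|\Big\rangle=o(N).$$
Define $\mathcal I$ in the same way for $S$, with $1$ in place of $p_a$. These sets are translation-invariant subspaces. They are closed, because (A.1) gives $\langle|\phi|*dS\rangle\le CN\|\phi\|_1$.

Since $S=A-Q$ and $\langle Q\rangle=o(N)$, the space $\mathcal I$ contains the indicators of bounded intervals. Hence $\mathcal I=L^1(\mathbb R)$.

By Lemma A.1, $Z$ differs from $\bar F_1*dS+(m_2-m_1)\,g*dS^2$ by $O(\sqrt N)$ on average. Since $\langle N-Z\rangle=o(N)$ and $1-\lambda m_1=\lambda p_2(m_2-m_1)$, it follows that $g\in\mathcal I_2$.

Wiener's theorem [17, Chapter 9] states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ when its Fourier transform has no zero. Hence $\mathcal I_2=L^1(\mathbb R)$, and by subtraction $\mathcal I_1=L^1(\mathbb R)$.

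Finally, Lemma A.1 shows that $\Sigma$ differs from
$$\lambda N(1-\beta)^2+\sum_a(f_a\psi_a^2)*dS^a$$
by $O(\sqrt N)$ on average. Since $f_a\psi_a^2\in\mathcal I_a$, the result follows. ∎
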